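\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fa}{\mathfrak a}

\begin{document}

\title{On factorization in random free fermions\\
{\large Independent couplings and a statistical origin of the tenfold way}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For free fermions with a Gaussian Orthogonal Ensemble (GOE) hopping matrix, the eigenvectors are independent of the spectrum, and the eigenstate statistics are therefore exactly energy independent. We ask which other Hamiltonians with independent couplings have eigenvectors independent of their spectrum, the levels being labelled in order of energy. For a real symmetric matrix of size $N\ge3$ with independent non-constant entries, we prove that the GOE, shifted and rescaled, is the only one. No density, moment or invariance is assumed. We then treat $h=\sum_kX_kh_k$, where the Hermitian matrices $h_k$ are trace-orthogonal and act irreducibly, and the independent couplings $X_k$ take both signs and have non-constant modulus. If the level spacings span at least three dimensions, eigenvectors and spectrum are independent exactly when $h$ is one of the ten Gaussian ensembles of Dyson and Altland--Zirnbauer, up to scale and an independent multiple of the identity. The number three cannot be lowered. The tenfold way thus follows from statistical independence, with no time-reversal, particle-hole or chiral symmetry postulated.
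\end{abstract}

\section{Introduction}

The eigenstate thermalization hypothesis (ETH) \cite{Deutsch,Srednicki} describes how the matrix elements of an observable vary with energy. It is a statement about the joint behaviour of eigenvectors and eigenvalues, and it is easiest to control when the two can be averaged separately.

This is possible in the random free fermion model of Mag\'an \cite{Magan}, whose hopping matrix is drawn from the GOE. Guo and Huang \cite{GH} proved a factorization theorem for it: an eigenstate expectation value is independent of the eigenstate energy. They stress that this comes from the independence of eigenvectors and spectrum, a property distinct from the Haar distribution of the eigenvectors. They also show that adding a fixed matrix destroys it at first order. An energy-independent ETH holds asymptotically for general Wigner matrices \cite{CES}, so one may wonder how special the exact property is.

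In this paper we study the converse question: \emph{which Hamiltonians with independent couplings have eigenvectors independent of their spectrum?}

The closest classical result is the theorem of Porter and Rosenzweig \cite{PR,Mehta}, recently extended to tensors by Bonnin \cite{Bonnin}, that independent entries and \emph{orthogonal invariance} single out the GOE. Invariance makes the eigenvectors both independent of the spectrum and Haar distributed. We keep only the independence, and allow the eigenvectors to have any law. The question then resembles Lukacs' characterization of the gamma law by the independence of a sum and a ratio \cite{Lukacs}, and its version for Wishart matrices \cite{OR}. It has non-Gaussian solutions, such as the $2\times2$ matrices of Dumitriu and Edelman \cite{DE}.

\emph{Main result I: the GOE from independence alone.} Let $N\ge3$, and let a real symmetric matrix have independent non-constant entries with otherwise arbitrary laws. If its ordered eigenvectors are independent of its spectrum, it is a shifted and rescaled GOE matrix (Theorem~\ref{thm:GOE}). The Gaussian Unitary Ensemble (GUE) is characterized in the same way.

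\emph{Main result II: the tenfold way.} We next let the couplings multiply any irreducible family of trace-orthogonal matrices, such as the bonds of a lattice, pairing terms or Pauli strings. We assume that each coupling takes both signs and has non-constant modulus, and that the level spacings span at least three dimensions. Up to scale and an independent scalar term, the solutions are then exactly the ten Gaussian ensembles (Theorem~\ref{thm:ten}).

The derivations of these ensembles by Dyson \cite{Dyson}, Altland and Zirnbauer \cite{AZ}, and Heinzner, Huckleberry and Zirnbauer \cite{HHZ} start from prescribed symmetries. Dadok's theorem \cite{Dadok}, which relates polar coordinates to symmetric spaces, starts from a group action. Here the symmetries, the group and the Gaussian weight are all conclusions. Our main tool is the equality case of the Hoffman--Wielandt inequality, whose geometry is familiar in convex matrix analysis \cite{Lewis,Gowda}. We combine it with the known optimality of coordinatewise monotone couplings \cite{CRT}.

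Section~\ref{sec:model} defines the model. Section~\ref{sec:couplings} finds the possible laws of a single coupling, and Sec.~\ref{sec:symmetry} derives the symmetry classes. The two main results are proved in Sec.~\ref{sec:converse}, and Sec.~\ref{sec:conclusion} concludes. Standard facts on the ten classes are collected in Appendix~\ref{app:ten}.

\section{Random free fermions with independent couplings}
\label{sec:model}

We consider
\begin{equation}
H=\sum_{i,j=1}^Nc_i^\dagger h_{ij}c_j,\qquad h=\sum_{k=1}^nX_kh_k,\qquad \Tr(h_kh_l)=\delta_{kl}.
\label{eq:model}
\end{equation}
The $h_k$ are fixed Hermitian matrices, and the couplings $X_k$ are independent, non-constant real random variables. We assume that the $h_k$ are \emph{irreducible}: their only common invariant subspaces are $0$ and $\mathbb C^N$. Only the matrix $h$ enters below, so it may equally be a Bogoliubov--de Gennes matrix. We write $L$ for the real span of the $h_k$, $|A|^2=\Tr A^\dagger A$, and $\lambda(A)\in\R^N$ for the eigenvalues of $A$ in decreasing order.

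We say that $h$ \emph{factorizes} if
\begin{equation}
h\overset{d}{=}U\diag(\lambda)\,U^\dagger ,
\label{eq:fact}
\end{equation}
where $U$ is a random unitary matrix, $\lambda$ is a random decreasing vector, and $U$ and $\lambda$ are independent. Nothing is assumed about the law of $U$.

When the multiplicities are almost surely constant, \eqref{eq:fact} says that the ordered eigenprojections are independent of the spectrum. For a simple spectrum it has a direct many-body meaning. Label the orbitals by energy and let $|\mathcal A\rangle$ be the Slater determinant with occupied set $\mathcal A$. Then \eqref{eq:fact} says that the family of all one-body expectation values $\langle\mathcal A|A|\mathcal A\rangle$ is independent of the family of all energies $E_{\mathcal A}$. Independence under a uniformly random labelling of the levels also implies \eqref{eq:fact}, because the columns of $U$ are then exchangeable.

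The \emph{rank} $r$ of the ensemble is the dimension of the linear span of the support of the spacing vector
\[
(\lambda_1-\lambda_2,\dots,\lambda_{N-1}-\lambda_N).
\]
For the GOE, $r=N-1$.

A \emph{symmetry class} is the space $M$ of all Hermitian matrices $x$ obeying none, one, or all three of the relations
\begin{equation}
Tx=xT,\qquad Cx=-xC,\qquad Sx=-xS.
\label{eq:TCS}
\end{equation}
Here $T$ and $C$ are antiunitary with squares $\pm I$, $S$ is unitary with $S^2=I$, and $S\propto TC$ when all three are present. There are ten cases. We write $M_0$ for the traceless part of $M$, and $G_M$ for the Gaussian matrix with density proportional to $e^{-|x|^2/2}$ on $M_0$.

\section{The couplings: tilting and monotone rearrangement}
\label{sec:couplings}

The quantities $\Tr h$ and $\Tr h^2=\sum_kX_k^2$ depend only on the spectrum, and they are also sums of one-coupling terms. Reweighting by them therefore preserves both kinds of independence. For $s>0$ and $t\in\R$, we call the law of $h$ reweighted by
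\begin{equation}
\exp(-s\Tr h^2+t\Tr h)=\prod_k\exp\bigl(-sX_k^2+tX_k\Tr h_k\bigr)
\label{eq:tilt}
\end{equation}
a \emph{tilt}. Under any tilt the couplings are independent and have moments of all orders. If $h$ factorizes, so does every tilt, with the same law of $U$.

\subsection{Two tilts can be made to commute}

\begin{lemma}
\label{lem:affine}
Suppose that $h$ factorizes, and fix two tilts. For every non-scalar $h_k$, the second law of $X_k$ is the image of the first under a map $x\mapsto\rho_kx+d_k$ with $\rho_k>0$. Moreover, $\rho_k=\rho_l$ whenever $[h_k,h_l]\ne0$.
\end{lemma}

\begin{proof}
Let $z_k=(X_k,X_k')$ be the monotone (quantile) coupling of the two laws, chosen independently for different $k$. Let $h,h'$ be the resulting matrices. The monotone coupling minimizes $\E(X_k-X_k')^2$, so $(h,h')$ minimizes $\E|h-h'|^2$ among all couplings of the two tilts.

Take $U$ as in \eqref{eq:fact}, independent of $(h,h')$. Then $U\diag(\lambda(h))U^\dagger$ and $U\diag(\lambda(h'))U^\dagger$ form another coupling of the two tilts. Hence
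\[
\E|h-h'|^2\le\E|\lambda(h)-\lambda(h')|^2 .
\]
The Hoffman--Wielandt inequality \cite{HW} states that $|\lambda(A)-\lambda(B)|\le|A-B|$ for all Hermitian $A,B$. It must therefore be an equality for $h,h'$ almost surely. This means that $g=I$ minimizes $|h-gh'g^\dagger|$ over unitary $g$, and differentiating gives $[h,h']=0$. Thus
\[
\sum_{k<l}\det(z_k,z_l)\,[h_k,h_l]=0
\]
on the product of the supports of the $z_k$. Taking the difference between two values $z_k,\tilde z_k$, and then between two values $z_l,\tilde z_l$, leaves
\[
\det(z_k-\tilde z_k,\;z_l-\tilde z_l)\,[h_k,h_l]=0 .
\]
If $[h_k,h_l]\neq0$, the supports of $z_k$ and $z_l$ therefore lie on parallel lines. Their slope is positive and finite, since the couplings are monotone and non-constant. By irreducibility, every non-scalar $h_k$ fails to commute with some $h_l$.
\end{proof}

\subsection{The possible laws}

We say that a law is of \emph{$\chi$ type} if it has a density
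\begin{equation}
c_\pm|x|^\beta e^{-ax^2}\quad\text{for }\pm x>0,\qquad c_\pm\ge0,\quad\beta>-1,\quad a>0 .
\label{eq:chi}
\end{equation}

\begin{proposition}
\label{prop:laws}
Suppose that $h$ factorizes, $h_k$ is not scalar, and $|X_k|$ is not constant. Then $X_k$ is Gaussian or of $\chi$ type.
\end{proposition}

\begin{proof}
Let $\pi_s$ be the law of $X_k$ under the tilt $(s,0)$. By Lemma~\ref{lem:affine}, it is the image of $\pi_1$ under $x\mapsto\rho(s)x+d(s)$. The functions $\rho,d$ are smooth, being determined by means and variances. Differentiating at $s=1$ gives, in the sense of distributions,
\[
(v\pi_1)'=(x^2-m)\,\pi_1,\qquad v(x)=\rho'(1)x+d'(1),\qquad m=\int x^2d\pi_1 .
\]
Since $|X_k|$ is not constant, $v\not\equiv0$. A constant $v$ would give the non-integrable density $\exp[(x^3/3-mx)/v]$. So $v$ has a single zero $x_0$. Put $y=x-x_0$ and solve the equation on each side of $x_0$. Apart from a possible atom at $x_0$, the law $\pi_1$ has density
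\[
c_\pm|y|^\beta e^{-ay^2+by}\quad\text{for }\pm y>0,\qquad a=-1/(2\rho'(1))>0 .
\]
If there is no atom, $\beta=0$ and $c_+=c_-$, then $X_k$ is Gaussian.

Otherwise $x_0$ is the only point of the support near which $\pi_s$ fails to have a positive continuous density. Every affine map above must then fix $x_0$. Comparing exponents gives
\[
a+s-1=a/\rho(s)^2,\qquad b-2(s-1)x_0=b/\rho(s).
\]
Hence $a\,[b-2(s-1)x_0]^2=b^2(a+s-1)$ for all $s>0$, which forces $x_0=b=0$. An atom at $0$ would gain mass as $s$ increases, whereas affine maps preserve its mass. So there is no atom, and undoing the tilt gives \eqref{eq:chi}.
\end{proof}

\section{The origin of the symmetry classes}
\label{sec:symmetry}

A Gaussian or $\chi$-type variable that takes both signs has support $\R$. We are thus led to ensembles supported on a whole linear space. The result of this section uses only that support, and not the independence of the couplings.

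\begin{theorem}[Symmetry from factorization]
\label{thm:support}
Let $h$ be a random Hermitian matrix whose support is an irreducible linear space $L$. If $h$ factorizes and the ensemble has rank $r\ge3$, then $L=M_0$ or $L=M_0\oplus\R I$ for a symmetry class $M$.
\end{theorem}

The proof has three steps, which occupy the three subsections.

\subsection{The shape of the spectrum}

Let $\mathcal U$ and $\Sigma$ be the supports of $U$ and $\lambda$, and let $\fa\subset\R^N$ be the span of $\Sigma$. By independence and the compactness of $\mathcal U$,
\begin{equation}
L=\{U\diag(\xi)U^\dagger:U\in\mathcal U,\ \xi\in\Sigma\}
 =\{U\diag(\xi)U^\dagger:U\in\mathcal U,\ \xi\in\fa\}.
\label{eq:support}
\end{equation}
The second equality holds because $L$ is linear. Comparing the two descriptions shows that \emph{$\fa$ is closed under sorting}, that is, under decreasing rearrangement of the coordinates.

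Let $\fa_0$ be the projection of $\fa$ orthogonal to $\mathbf 1=(1,\dots,1)$. It has dimension $r$ and is also closed under sorting. We call the coordinate functionals on $\fa_0$ the \emph{weights}, and identify them with vectors of $\fa_0$. Counted with multiplicity they sum to zero, and their differences span $\fa_0$.

\begin{lemma}
\label{lem:sort}
If $r\ge3$, then $\fa=\fa_0$ or $\fa=\fa_0\oplus\R\mathbf 1$, and the distinct weights are either
\begin{itemize}
\item[(a)] the $r+1$ vertices of a regular simplex, or
\item[(b)] $\pm\epsilon_1,\dots,\pm\epsilon_r$ for a basis $(\epsilon_i)$, possibly together with $0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Level crossings are mirrors.} The hyperplanes $(\mu-\mu')^\perp$, for distinct weights $\mu,\mu'$, cut $\fa_0$ into open chambers. On each chamber, sorting is a fixed permutation of the coordinates, which therefore maps $\fa_0$ onto itself. Let $\sigma,\sigma'$ be these permutations for two chambers sharing a wall in $(\mu-\mu')^\perp$. They agree on the wall. They do not agree on $\fa_0$, since $\mu-\mu'$ changes sign across the wall. So $\sigma^{-1}\sigma'$ acts on $\fa_0$ as the reflection in the wall, and this reflection permutes the weights with their multiplicities.

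The unit normals of the hyperplanes therefore form the root system of a finite reflection group $W$ with no nonzero fixed vector \cite[Ch.~1]{Humphreys}. Fix a chamber. Let $\alpha_1,\dots,\alpha_r$ be its unit simple roots, $s_i$ the corresponding reflections, and $\omega_1,\dots,\omega_r$ the dual basis.

\emph{A walk on the Coxeter graph.} List the distinct weights in their decreasing order on the chamber. The weights on a given line parallel to $\alpha_i$ coincide on the wall $\alpha_i^\perp$, and so does any weight listed between them. They are therefore consecutive in the list, and $s_i$ reverses their order. A weight that is alone on its line is fixed by $s_i$.

Give a step of the list the label $i$ if it is parallel to $\alpha_i$. Every $i$ occurs as a label. Every step also has a label. Otherwise the weights preceding that step would form a $W$-invariant set, whose sum with multiplicities would vanish, although this sum is positive on the chamber.

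Group the steps into maximal runs with equal labels $j_1,\dots,j_q$, and let $\nu_0,\dots,\nu_q$ be the endpoints of the runs. Then
\[
\nu_t=s_{j_t}\nu_{t-1}=\nu_{t-1}-b_t\alpha_{j_t},\qquad b_t>0,
\]
and $\nu_t\perp\alpha_i$ unless $i\in\{j_t,j_{t+1}\}$. With $b_0=b_{q+1}=0$, this gives $2\nu_t=b_{t+1}\omega_{j_{t+1}}-b_t\omega_{j_t}$. Put $c_{ij}=-2\langle\alpha_i,\alpha_j\rangle$ and pair $\nu_{t-1}-\nu_t$ with $\alpha_i$:
\begin{equation}
b_t\,c_{j_ti}=b_{t-1}\delta_{i,j_{t-1}}+b_{t+1}\delta_{i,j_{t+1}}\qquad(i\ne j_t).
\label{eq:walk}
\end{equation}
The neighbours of $j_t$ in the Coxeter graph are thus exactly $j_{t-1}$ and $j_{t+1}$. It follows that the graph is a path, and that the walk $j_1,j_2,\dots$ starts at one end and can turn or stop only at an end. Number the roots so that $j_t=t$ for $t\le r$.

If the walk turns at neither of the times $t$ and $t+1$, then \eqref{eq:walk} gives $b_tc=b_{t+1}$ and $b_{t+1}c=b_t$ for the edge crossed, so $c=1$. If it stops at time $r$, the group is therefore of type $A_r$. Suppose instead that it turns at time $r$. Since $r\ge3$, it does not turn at times $r\pm1$, and the last edge satisfies
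\[
b_{r-1}c=b_r=b_{r+1}c,\qquad b_rc=b_{r-1}+b_{r+1}.
\]
Hence $c^2=2$ and the group is of type $B_r$. All the $\nu_t$ lie in the orbit of $\nu_0\propto\omega_1$. This orbit is a regular simplex in type $A_r$, and is $\{\pm\epsilon_i\}$ in type $B_r$.

A weight in the interior of a run with label $i$ is a multiple of $\omega_i$, and so is its image under $s_i$. As $\omega_i$ is not parallel to $\alpha_i$, that weight is $0$. The endpoints of the run are then opposite, which is impossible in the simplex.

\emph{The trace.} If $\mathbf 1\in\fa$, then $\fa=\fa_0\oplus\R\mathbf 1$. If not, $\fa=\{\xi+f(\xi)\mathbf 1:\xi\in\fa_0\}$ for a linear functional $f$ that is unchanged by sorting. Then $f$ is $W$-invariant, so $f=0$.
\end{proof}

\subsection{Closure under triple products}

Set $M=L+\R I$ in case (a), and let $M$ be the traceless part of $L$ in case (b). In both cases $M$ is irreducible, and $L=M_0$ or $L=M_0\oplus\R I$. By \eqref{eq:support} and Lemma~\ref{lem:sort}, every $x\in M$ can be written as
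\begin{equation}
x=\sum_{i=1}^m\xi_ie_i,\qquad 0\ne e_i\in M,\quad e_i^3=e_i,\quad e_ie_j=0\ \ (i\ne j),\quad m\ge3 .
\label{eq:frame}
\end{equation}
The $e_i$ are projections in case (a), and differences of two projections in case (b). In particular $x^3\in M$. By polarization, $M$ contains the sum $\{x,y,z\}$ of the six ordered products of any $x,y,z\in M$. We need a stronger closure property.

\begin{lemma}
\label{lem:triple}
For all $x,y,z\in M$ we have $xyz+zyx\in M$.
\end{lemma}

\begin{proof}
By polarization it suffices to treat $z=x$. With $x$ as in \eqref{eq:frame},
\[
xyx=\sum_i\xi_i^2\,e_iye_i+\sum_{i<j}\xi_i\xi_j\{e_i,y,e_j\}.
\]
So we must show that $eMe\subset M$ for $e=e_i$. Put $P=e^2$ and $Q=I-P$. The map
\begin{equation}
x\longmapsto\tfrac12\{e,e,x\}=exe+Px+xP
\label{eq:peirce}
\end{equation}
preserves $M$. On Hermitian matrices it is self-adjoint with eigenvalues in $\{0,1,3\}$, and the projection on its kernel is $x\mapsto QxQ$. Hence $M'=QMQ$ is contained in $M$. It is nonzero, since it contains $e_j$ for $j\ne i$.

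Let $R\le Q$ be the projection on the sum of the ranges of the elements of $M'$. For $x'\in M'$ and $x\in M$ we have $\{x',x,e\}=x'xe+exx'$. Applying this operation twice gives $x'^2xP+Pxx'^2\in M$. Now $R$ is a polynomial without constant term in $\sum x'^2$, the sum running over a basis of $M'$. By iteration,
\begin{equation}
RxP+PxR\in M\qquad(x\in M).
\label{eq:RP}
\end{equation}

We claim that $R=Q$. Let $Z\subset\mathbb C^N$ be the sum of the range of $R$ and the ranges of all $PxR$, $x\in M$. Since $(Q-R)xR=0$, every $x\in M$ maps the range of $R$ into $Z$. Next let $w=Px''R$ with $x''\in M$, so that $Y=w+w^\dagger\in M$ by \eqref{eq:RP}. For $x\in M$ and $x'\in M'$, using $x'w=0$, we find
\[
\{x',x,Y\}R=xwx'+x'(xY+Yx)R+Y(x'x+xx')R .
\]
The left side and the last two terms have their ranges in $Z$. So does $xwx'$, for every $x'\in M'$, and hence so does $xw$. Thus $Z$ is a nonzero invariant subspace, and $Z=\mathbb C^N$. Since $Z$ is orthogonal to the range of $Q-R$, the claim follows.

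We now know that $QxQ$ and $QxP+PxQ$ lie in $M$, and hence so does $PxP$. Then $Px+xP\in M$, and \eqref{eq:peirce} gives $exe\in M$.
\end{proof}

\subsection{The symmetry operators}

By Lemma~\ref{lem:triple}, $E=M+iM$ is a \emph{$JC^*$-triple}: a closed complex space of operators that contains $ab^\dagger c+cb^\dagger a$ whenever it contains $a,b,c$. We use the following theorem of Bunce and Timoney \cite{BT}, which belongs to the structure theory begun in \cite{JvNW}.

\begin{quote}
If a $JC^*$-triple $E$ has no triple homomorphism onto a Hilbert space of dimension greater than two, or onto a spin factor of dimension greater than four, then it is \emph{reversible}. That is, for all $a_1,\dots,a_{2p+1}\in E$,
\[
a_1a_2^\dagger a_3\cdots a_{2p}^\dagger a_{2p+1}+a_{2p+1}a_{2p}^\dagger\cdots a_3a_2^\dagger a_1\in E .
\]
\end{quote}
All we need about Hilbert spaces and spin factors is that they do not contain three nonzero mutually orthogonal tripotents, such as the $e_i$ of \eqref{eq:frame}.

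\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $\phi$ be a nonzero triple homomorphism on $E$. Put $M_1=M\cap\ker\phi$, and let $M_2\ne0$ be its orthogonal complement in $M$. For $a\in M_1$ and $b\in M_2$ we have $a^2b+ba^2\in M_1$, so
\[
0=\Tr\bigl[b(a^2b+ba^2)\bigr]=2|ab|^2 .
\]
The sum of the ranges of the elements of $M_1$ is therefore an invariant subspace annihilated by $M_2$. Irreducibility gives $M_1=0$. Thus $\phi(e_1),\phi(e_2),\phi(e_3)$ are nonzero orthogonal tripotents, and the quoted theorem applies. Consequently,
\begin{equation}
w+w^\dagger\in M\quad\text{for every product $w$ of an odd number of elements of $M$.}
\label{eq:reversible}
\end{equation}

Let $y$ be a Hermitian matrix that commutes with every real-linear map commuting with $M$, and anticommutes with every real-linear map anticommuting with $M$. Regard $\mathbb C^N\oplus\mathbb C^N$ as a real Hilbert space. Then $y\oplus(-y)$ lies in the double commutant of $\{x\oplus(-x):x\in M\}$, and hence in the real unital algebra that this set generates. So
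\[
y\oplus(-y)=(w_0+w_1)\oplus(w_0-w_1),
\]
where $w_0$ and $w_1$ are real combinations of even and odd products, respectively. Hence $y=w_1=(w_1+w_1^\dagger)/2$, which lies in $M$ by \eqref{eq:reversible}. In other words, $M$ consists of all Hermitian matrices that share its commutation and anticommutation relations.

A real-linear map is the sum of a linear and an antilinear part, and each part obeys the same relation with $M$ as the sum. By Schur's lemma, the commuting linear maps are scalars. Each of the other three kinds of map is either absent or consists of the multiples of one unitary or antiunitary operator, whose square is scalar. The product of two different kinds is of the third kind. After a choice of phases, these are the operators $T,C,S$ of \eqref{eq:TCS}, and $M$ is a symmetry class.
\end{proof}

\section{The converse of the factorization theorem}
\label{sec:converse}

\subsection{Gaussian statistics}

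It remains to exclude the non-Gaussian laws \eqref{eq:chi}. The idea is that the hyperplane $X_k=0$ can be crossed by changing only the eigenvalues, and also by changing only the eigenvectors. A factorized density can then have no zero, pole or jump there.

\begin{proposition}
\label{prop:gauss}
Let $L=M_0$ or $L=M_0\oplus\R I$, for a symmetry class $M$ to which fact (F2) of Appendix~\ref{app:ten} applies. Suppose that no $h_k$ is scalar and that each $X_k$ is Gaussian or of $\chi$ type. If $h$ factorizes, then all $X_k$ are Gaussian, and $h\overset d=\eta G_M+\tau I$ with $\eta>0$ and $\tau$ independent of $G_M$.
\end{proposition}

\begin{proof}
Let $K$ be the group defined in Appendix~\ref{app:ten}, and $\fa$ the span of the spectra in $L$. Call $V\in L$ \emph{regular} if it has the largest possible number of distinct eigenvalues. The spectra of regular matrices form an open cone $\fa^+\subset\fa$. For regular $V$ and $\xi\in\fa$, let $V_\xi\in L$ be obtained by replacing $\lambda(V)$ with $\xi$ and keeping the eigenprojections. We call $\{V_\xi:\xi\in\fa\}$ the \emph{flat} of $V$, and write $X_k(V)=\Tr(h_kV)$.

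By (F1), the regular matrices form the product of $\fa^+$ with a single $K$-orbit of families of eigenprojections. Lebesgue measure on $L$ is $K$-invariant, so in these coordinates it is a product measure of full support. The law of $h$ is also a product measure. Its density $p$ therefore satisfies
\begin{equation}
p(V_\xi)\,p(V'_{\xi'})=p(V_{\xi'})\,p(V'_\xi),\qquad\xi,\xi'\in\fa^+,
\label{eq:cross}
\end{equation}
almost everywhere. By continuity, \eqref{eq:cross} holds whenever none of the four matrices has a vanishing coupling.

Fix $k$. We claim that, outside a proper algebraic subset of the hyperplane $X_k=0$,
\begin{itemize}
\item[(i)] $V$ is regular;
\item[(ii)] $X_k$ does not vanish identically on the flat of $V$;
\item[(iii)] $[V,h_k]\ne0$.
\end{itemize}
These are conditions of non-vanishing of polynomials. For (ii), note that the flat is spanned by the projections on $L$ of the powers of $V$ in case (a). In case (b) it is spanned by the odd powers of the traceless part of $V$, together with $I$ if $I\in L$. So it suffices to find one matrix in the hyperplane satisfying (i) and (ii), and one satisfying (iii). For (iii), take an $h_l$ that does not commute with $h_k$. By (F2), there is a flat on which $X_k$ is nonzero and is not proportional to a difference of two weights. A generic zero of $X_k$ in that flat satisfies (i) and (ii). This proves the claim.

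Choose such a $V$ at which all the other couplings are nonzero and have positive density. Put $D=[V,h_k]$, so that $e^{\theta D}\in K$ for real $\theta$. Then
\[
\frac{d}{d\theta}X_k\bigl(e^{\theta D}Ve^{-\theta D}\bigr)\Big|_{\theta=0}=\Tr D^2\ne0 .
\]
For a small $\theta$ of suitable sign, $V'=e^{\theta D}Ve^{-\theta D}$ has no vanishing coupling and $p(V')>0$. By (ii), $X_k(V_\xi)$ takes all small values as $\xi$ varies near $\lambda(V)=\lambda(V')$. Fix such a $\xi'$ with $X_k(V_{\xi'})\neq0$ and $p(V_{\xi'})>0$, and let $\xi\to\lambda(V)$ in \eqref{eq:cross}. We find that the density of $X_k$ has the same finite positive limit on both sides of $0$. In \eqref{eq:chi} this means $\beta=0$ and $c_+=c_-$.

All couplings are thus Gaussian, so $p$ is positive and continuous everywhere. Letting $\xi'\to0$ in \eqref{eq:cross} gives $p(V_\xi)=p(V'_\xi)$. Hence $\log p$ is a $K$-invariant quadratic polynomial. Since $K$ acts irreducibly and nontrivially on $M_0$, this polynomial is a multiple of the squared norm of the traceless part, plus a function of the trace.
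\end{proof}

\subsection{Independent matrix entries}

\begin{theorem}[Characterization of the GOE and GUE]
\label{thm:GOE}
Let $N\ge3$, and let $h$ be a real symmetric matrix whose entries $h_{ij}$, $i\le j$, are independent and non-constant. Then $h$ factorizes if and only if $h\overset d=\alpha I+\eta V$, where $V$ is a GOE matrix and $\alpha\in\R$, $\eta>0$ are constants.

The same holds with the GUE for a Hermitian matrix whose diagonal entries, and the real and imaginary parts of whose entries above the diagonal, are independent and non-constant.
\end{theorem}

\begin{proof}
Sufficiency is classical. For necessity, write $h$ in the form \eqref{eq:model} using the standard basis, and suppose that it factorizes.

A diagonal entry cannot take exactly two values. Changing $t$ in \eqref{eq:tilt} would change the mass of the larger value, which an increasing affine map cannot do, contrary to Lemma~\ref{lem:affine}. By Proposition~\ref{prop:laws}, the diagonal entries are therefore Gaussian or of $\chi$ type. Their variances strictly decrease with $s$, so their slopes between the tilts $(1,0)$ and $(2,0)$ differ from $1$.

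Each off-diagonal basis matrix fails to commute with a diagonal one, so its slope also differs from $1$. A coupling of constant modulus has the same law under these two tilts, and would have slope $1$. Hence Proposition~\ref{prop:laws} applies to every coupling.

Proposition~\ref{prop:gauss} now gives $h\overset d=\eta G_M+\tau I$ with $\tau$ Gaussian. The independence of $h_{11}$ and $h_{22}$ forces $\operatorname{Var}\tau=\eta^2/N$. So $h-(\E\tau)I$ is an isotropic Gaussian vector in $M$, that is, a multiple of a GOE or GUE matrix.
\end{proof}

\begin{remark}
The deformed model $H_0+\varepsilon H_1$ of \cite{GH} has independent non-constant entries. For $N\ge3$ and non-scalar $H_1$, it therefore fails to factorize at every $\varepsilon\ne0$, with no appeal to perturbation theory.
\end{remark}

\subsection{General couplings}

\begin{theorem}[The tenfold way from independence]
\label{thm:ten}
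Let $h=\sum_kX_kh_k$, with orthonormal, irreducible Hermitian matrices $h_k$ and independent couplings. Suppose that each $X_k$ takes both signs, that no $|X_k|$ is constant, and that the ensemble has rank $r\ge3$. Then $h$ factorizes if and only if
\[
h\overset d=\eta\,G_M+\tau I
\]
for one of the ten symmetry classes $M$, a constant $\eta>0$, and a real random variable $\tau$, possibly constant, that is independent of $G_M$.
\end{theorem}

\begin{proof}
The law of $G_M$ is $K$-invariant. By (F1), $\eta G_M+\tau I$ satisfies \eqref{eq:fact} with $U=gU_0$, where $g$ is Haar distributed on $K$.

Conversely, suppose that $h$ factorizes. If some $h_k$ is scalar, the others are traceless, and removing the term $X_kh_k$ amounts to subtracting $(\Tr h/N)I$. This preserves factorization and all the hypotheses, and the term removed is independent of the rest. We may therefore assume that no $h_k$ is scalar.

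By Proposition~\ref{prop:laws}, each coupling is Gaussian or of $\chi$ type. Since it takes both signs, its support is $\R$, and the support of $h$ is $L$. Theorem~\ref{thm:support} identifies $L$, and Proposition~\ref{prop:gauss} identifies the law.
\end{proof}

For hopping on a graph, the answer can be stated in terms of the graph itself.

\begin{corollary}
Let $h$ have independent real hoppings on the edges of a connected graph that contains three disjoint edges, and independent on-site energies on some set of vertices, possibly empty. Let all other entries vanish. Suppose that each coupling takes both signs and has non-constant modulus. Then $h$ factorizes in exactly two cases:
\begin{itemize}
\item[(1)] the graph is complete and $h$ is a shifted and rescaled GOE matrix;
\item[(2)] the graph is complete bipartite, there are no on-site energies, and the hoppings are identically distributed centred Gaussians.
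\end{itemize}
\end{corollary}

\begin{proof}
Both ensembles factorize by (F1). Conversely, suppose that $h$ factorizes. Write $F_{ij}=|i\rangle\langle j|+|j\rangle\langle i|$. For adjacent edges, $F_{ij}F_{jk}=|i\rangle\langle k|$, so the model is irreducible. By Proposition~\ref{prop:laws} its support is $L$, and the three disjoint edges give $r\ge3$. Thus Theorem~\ref{thm:ten} applies.

If $I\in M$, then $M=L+\R I$ is closed under anticommutators. By connectedness it contains all $F_{ij}$ and all $F_{ij}^2$, hence all real symmetric matrices. Then $L$ contains an on-site term, so it is not traceless, and $L=M$. This gives (1), by Theorem~\ref{thm:GOE}.

If $I\notin M$, every spectrum in $L$ is symmetric about its mean. This excludes on-site terms, so $L=M$. The products $F_{ij}F_{jk}F_{kl}+F_{kl}F_{jk}F_{ij}$ show that the endpoints of any walk of length three are distinct and adjacent. By induction the same holds for every walk of odd length, so the graph is complete bipartite. This gives (2).
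\end{proof}

\begin{remark}[Small rank]
The conditions $N\ge3$ and $r\ge3$ cannot be weakened. For independent couplings of $\chi$ type with a common value of $a$, the length of the coupling vector is independent of its direction, as one sees in polar coordinates. Hence the $2\times2$ matrices of \cite{DE} factorize, and so does a spin in such a random field, $B\cdot\sigma$. These examples have rank one.

For rank two, take $h=B\cdot\sigma\otimes I+I\otimes B'\cdot\sigma$, with $B,B'$ independent copies of a symmetric non-Gaussian field of this kind. The spectrum is a function of the unordered pair $\{|B|,|B'|\}$. The ordered eigenvectors are determined by the two directions and the sign of $|B|-|B'|$, which are independent of that pair. This non-Gaussian ensemble factorizes and meets every other hypothesis of Theorem~\ref{thm:ten}.
\end{remark}

\begin{remark}[The other hypotheses]
Irreducibility is needed: a diagonal matrix with independent, identically distributed entries factorizes, whatever their law. Orthogonality is no restriction for centred Gaussian ensembles, since any covariance can be diagonalized in an orthonormal basis. We do not know whether orthogonality can be dropped from Theorem~\ref{thm:ten} in general, nor whether the conditions on signs and moduli can.
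\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined how far the independence behind the factorization theorem of \cite{GH} extends among models with independent couplings. For real symmetric matrices of size $N\ge3$ with non-constant entries, it holds only for the shifted and rescaled GOE. Under the hypotheses of Theorem~\ref{thm:ten}, it holds only for the ten Gaussian ensembles. In these settings, Haar eigenvectors and random-matrix level repulsion are not separate statistical inputs: the absence of eigenvector--eigenvalue correlations already implies both.

Three questions remain. The first is whether the independence of a single eigenvector from its own eigenvalue already characterizes the GOE. The second concerns labellings other than by energy. Free fermions also factorize in Fock space when the levels are labelled by occupation sets, so a classification of that kind must include further representations. The third is stability: whether nearly independent eigenvectors and eigenvalues force nearly Gaussian couplings.

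\appendix
\section{The ten symmetry classes}
\label{app:ten}

Up to a unitary change of basis, the spaces defined by \eqref{eq:TCS} are the following \cite{AZ,HHZ,RSFL}.
\begin{itemize}
\item Real, complex and quaternionic Hermitian matrices: the Wigner--Dyson classes AI, A, AII.
\item $i$ times the real antisymmetric or the quaternionic anti-Hermitian matrices: classes D, C.
\item Matrices $\left(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\right)$ with $B$ real, complex or quaternionic rectangular (BDI, AIII, CII), complex symmetric (CI), or complex antisymmetric (DIII).
\end{itemize}
Let $K$ be the compact group of unitaries $g$ with $gMg^\dagger=M$. It contains $e^{[x,y]}$ for $x,y\in M$, because $M$ is closed under $xyz+zyx$ and hence under double commutators. We use two standard facts.

\medskip\noindent
(F1) There is a fixed unitary $U_0$ such that every $V\in M$ is conjugate under $K$ to $U_0\diag(\lambda(V))U_0^\dagger$. The spectra in $M_0$ span a space $\fa_0$, whose weights are as in Lemma~\ref{lem:sort}(a) for the Wigner--Dyson classes and as in (b) for the others. The space $U_0\diag(\fa_0)U_0^\dagger$ is maximal abelian in $M_0$. Class by class, this is the spectral theorem, the singular value decomposition, or the Takagi or Youla normal form.

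\medskip\noindent
(F2) Suppose that $\dim\fa_0\ge3$, or that $\dim\fa_0\ge2$ in a Wigner--Dyson class. Then $M_0$ is the tangent space of an irreducible symmetric space, whose connected isotropy group acts through $K$ \cite{Helgason}. In particular, $K$ acts irreducibly on $M_0$. By Kostant's convexity theorem \cite{Kostant}, the orthogonal projection of a nonzero isotropy orbit on a maximal abelian subspace is the convex hull of a Weyl group orbit. It therefore has non-empty interior in that subspace.

\end{document}
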